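\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[top=3cm,bottom=3.5cm,left=2.4cm,right=2.4cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\bE}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\av}[1]{\left\langle #1\right\rangle}

\title{A short proof of the forward equilibrium theorems\\ for relative investment-consumption games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

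\begin{abstract}
We give one short proof of the two equilibrium theorems of dos Reis and Platonov for investment-consumption games with relative performance concerns. It covers the $n$-player game and the mean field game together. The setting is theirs: a Merton market with common noise and constant coefficients, and zero-volatility forward criteria of separable power (non-logarithmic) type, with a consumption preference parameter $\kappa$ shared by all agents. We assume that the denominators in the explicit formulas do not vanish and, in the mean field game, that the population averages exist.

The optimality condition for consumption and the martingale condition contain the same linear operator. Cancelling it leaves one scalar linear differential equation per agent. This yields the explicit equilibrium, its uniqueness and an exact condition for its existence. The original non-existence assertions fail in two boundary cases, which we correct along with some misprints.
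\end{abstract}

\section{Introduction}

We revisit the games of dos Reis and Platonov \cite{DP}. Each fund manager in these games trades her own stock, consumes, and compares her wealth and consumption with the geometric averages of her peers. Her preferences have no terminal date. They evolve forward in time so that her performance is a local supermartingale under every strategy and a local martingale under the best one. The main results of \cite{DP}, Theorems 3.11 and 4.4 there, give the equilibrium explicitly for $n$ players and for a continuum of players. Our purpose is to simplify their proof.

Portfolio games with relative performance were studied by Espinosa and Touzi \cite{ET}. Lacker and Zariphopoulou \cite{LZ} solved the log-normal game with asset specialisation, and Lacker and Soret \cite{LS} added consumption. Forward criteria are due to Musiela and Zariphopoulou, see \cite{MZ}, and were applied to competition in \cite{AGZ,DP0}.

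The closest arguments to ours are those of \cite{LS} and \cite{DP}. Both derive a nonlinear PDE for the best response, through dynamic programming in \cite{LS} and a Fenchel--Legendre transform in \cite{DP}. A power ansatz reduces the PDE to coupled Bernoulli equations, and the fixed point is found by substitution and geometric averaging. The mean field game then gets a proof of its own. Later work treats other or more general models. Fu \cite{Fu} uses forward-backward SDEs for classical utilities, Dianetti, Riedel and Stanca \cite{DRS} use Bernoulli BSDEs for Epstein--Zin preferences, and Broux-Quemerais, Matoussi and Zhou \cite{BMZ} use the It\^o--Ventzel formula and a stochastic PDE for forward utilities with volatility.

We keep the constant coefficients, the separable power criteria and the common parameter $\kappa$ of \cite{DP}. \textbf{This note contributes the following.}

(I) The fixed point for consumption is resolved by a cancellation. The optimality condition prescribes $L\log c$ and the martingale condition prescribes $Lc$, where $c$ is the consumption profile and $L$ is one linear operator. When $L$ is invertible it drops out, and the agents decouple. No PDE, dual problem or coupled nonlinear system has to be solved.

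(II) The two games have the same proof. The size of the population enters through a number $h$, which is $1/(n-1)$ for $n$ players and $0$ for a continuum.

(III) The steps are equivalences, so existence, uniqueness and non-existence come together. In the finite game, under the non-degeneracy conditions of Theorem \ref{thm:n}, uniqueness holds among all admissible profiles, including random and time-dependent ones. In the mean field game, under the integrability Assumption \ref{ass:mf}, it holds among all profiles whose population averages exist.

The statements in \cite{DP} cannot be proved exactly as printed. They contain misprints, and they deny existence in two boundary cases where equilibria do exist. We prove the corrected statements and explain the changes in Section \ref{sec:disc}.

Several ingredients are borrowed. The drift computation is the martingale optimality principle of \cite{HIM}, applied to a game of this kind in \cite[Proposition 2.1]{Fu}. The averaging that determines the investment strategy comes from \cite{LZ}. The variable to which we apply $L$ is, up to an affine function of time, the logarithm of $c_t\exp(-\kappa\int_0^tc_s\,ds)$. This is the quantity averaged in \cite{DP}, following \cite[Equation (32)]{LS}. What we add is the arrangement described in (I)--(III).

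\smallskip
\textbf{Organisation of the paper.} Section \ref{sec:model} sets up the market and the operator $L$. Sections \ref{sec:n} and \ref{sec:mf} treat best responses and state the two theorems. Section \ref{sec:disc} compares them with \cite{DP}, and Section \ref{sec:open} lists what is left open. The common proof is completed in Appendix \ref{app}.

\section{Asset specialisation and peer averages}\label{sec:model}

\textbf{The market.} Let $n\ge2$, and let $B,W^1,\dots,W^n$ be independent Brownian motions with their augmented filtration. A bond pays the constant rate $r$. The stock of agent $i$ has excess return $\mu_i\in\bR$ and volatilities $\nu_i,\sigma_i\ge0$ with respect to $W^i$ and $B$, where $\Sigma_i:=\nu_i^2+\sigma_i^2>0$. The \emph{type} of the agent consists of these constants, an initial wealth $\xi_i>0$, a risk tolerance $\delta_i\in(0,\infty)\setminus\{1\}$, a competition weight $\theta_i\in[0,1]$, a weight $\epsilon_i>0$ and a discount rate $\rho_i\ge0$.

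We drop the index $i$ from now on, so that formulas are read agent by agent. Put
\[
p=1-\frac1\delta,\qquad a=\theta(1-\delta),\qquad\text{and note that}\quad \delta p\theta=-a,\quad a<1 .
\]

\textbf{Agents' wealth.} A strategy $(\pi,c)$ gives the fraction of wealth held in the stock and the consumption rate per unit of wealth. It is \emph{admissible} if it is progressively measurable, takes values in $\bR\times(0,\infty)$, and satisfies $\bE\int_0^t(\pi_s^2+c_s^2)\,ds<\infty$ for all $t$. The wealth $X$ starts at $\xi$ and follows
\begin{equation}\label{eq:X}
d\log X=\big(\gamma(\pi)-c\big)\,dt+\nu\pi\,dW+\sigma\pi\,dB,\qquad \gamma(u):=r+\mu u-\tfrac12\Sigma u^2 .
\end{equation}
A \emph{profile} assigns an admissible strategy to every agent.

\textbf{The agents' interaction.} For a quantity $x=(x_1,\dots,x_n)$, define the population mean and the peer average by
\begin{equation}\label{eq:bar}
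\av{x}=\frac1n\sum_{k=1}^nx_k,\qquad \bar x=(1+h)\av{x}-hx,\qquad h=\frac1{n-1}.
\end{equation}
Thus $\bar x_i$ is the mean of $x_k$ over $k\ne i$. A profile determines the benchmarks $Y=\exp\overline{\log X}$ for wealth and $\Gamma=\exp\overline{\log c}$ for consumption. Averaging \eqref{eq:X} gives
\begin{equation}\label{eq:Y}
d\log Y=\big(\overline{\gamma(\pi)}-\bar c\big)\,dt+\overline{\sigma\pi}\,dB+dK .
\end{equation}
Here $K^i=h\sum_{k\ne i}\int\nu_k\pi^k\,dW^k$. So $K$ is orthogonal to $B$ and to the agent's own $W$, and its quadratic variation grows at the rate $h\,\overline{\nu^2\pi^2}$.

The operator behind the proof is
\[
Lx=x-a\bar x .
\]
Its inverse is an instance of the Sherman--Morrison formula.

\begin{lemma}\label{lem:L}
Suppose that $1+ha\neq0$ for every agent and that $\psi:=(1+h)\av{\frac a{1+ha}}\ne1$. Then $L$ is invertible, and
\begin{equation}\label{eq:Linv}
L^{-1}y=\frac1{1+ha}\left(y+\frac{(1+h)a}{1-\psi}\av{\frac y{1+ha}}\right).
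\end{equation}
\end{lemma}

\begin{proof}
By \eqref{eq:bar}, $Lx=y$ means that $x=(y+(1+h)am)/(1+ha)$ with $m=\av x$. If $m$ is any quantity common to all agents, this expression has mean $\av{y/(1+ha)}+\psi m$. Exactly one $m$ makes that mean equal to $m$, and it gives \eqref{eq:Linv}.
\end{proof}

\section{The finite player forward game}\label{sec:n}

\subsection{Forward relative performance}

Fix $\kappa\in\bR$, the same for all agents. As in \cite{DP}, the utilities from wealth and from consumption are
\begin{equation}\label{eq:UV}
U(x,t)=f_t\,\frac{x^p}p,\qquad V(x,t)=\frac{f_t^{1-\kappa}}{\epsilon}\,\frac{x^p}p .
\end{equation}
The \emph{time factor} $f$ is part of the unknown. It is a positive adapted process with locally absolutely continuous paths and $f_0=1$. Both utilities are strictly increasing and strictly concave in $x$.

Given a profile, an agent who switches to an admissible strategy $(\pi',c')$, with wealth $X'$, has the performance
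\begin{equation}\label{eq:Q}
Q_t(\pi',c')=e^{-\rho t}U\big(X'_tY_t^{-\theta},t\big)+\int_0^te^{-\rho s}\,V\big(c'_s\Gamma_s^{-\theta}X'_sY_s^{-\theta},s\big)\,ds .
\end{equation}

\begin{definition}\label{def:eq}
An agent's strategy $(\pi,c)$ in a profile is a \emph{best response} for the time factor $f$ if $Q(\pi,c)$ is a finite local martingale, and $Q(\pi',c')$ is a local supermartingale for every admissible $(\pi',c')$ for which it is finite. A \emph{forward Nash equilibrium} is a profile, together with time factors, in which every agent plays a best response.
\end{definition}

We identify strategies that agree $dt\otimes d\bP$-almost everywhere (a.e.).

\subsection{Best responses}

For a given profile, set
\begin{equation}\label{eq:eta}
\eta=p\left(\frac{\Sigma\pi^2}{2\delta}+(1-\theta)r-\theta\,\overline{\mu\pi}+\frac\theta2\,\overline{\Sigma\pi^2}+\frac{p\theta^2}2\Big((\overline{\sigma\pi})^2+h\,\overline{\nu^2\pi^2}\Big)\right)-\rho .
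\end{equation}
This quantity involves only the types and the investment strategies.

\begin{proposition}\label{prop:br}
An agent's strategy in a profile is a best response for $f$ if and only if, a.e.,
\begin{align}
\Sigma\pi&=\delta\mu+a\sigma\,\overline{\sigma\pi},\label{eq:a}\\
L\log c&=-\delta\log\epsilon-\kappa\,\delta\log f,\label{eq:b}\\
Lc&=-\delta\eta-\tfrac{d}{dt}\big(\delta\log f\big).\label{eq:c}
\end{align}
\end{proposition}

\begin{proof}
Take an admissible $(\pi',c')$, and put $Z=e^{-\rho t}f\,(X'Y^{-\theta})^p>0$ and $k=\epsilon^{-1}f^{-\kappa}\Gamma^{-p\theta}$. Then
\[
p\,Q_t(\pi',c')=Z_t+\int_0^tZ_sk_s(c'_s)^p\,ds .
\]
Apply It\^o's formula to $Z=\exp(\log Z)$, using \eqref{eq:X} and \eqref{eq:Y}. If $Q(\pi',c')$ is finite, it is a continuous local martingale plus $\int_0^tZ_sD_s(\pi'_s,c'_s)\,ds$, where
\begin{align*}
D(u,v)&=\frac1p\Big(\tfrac d{dt}\log f-\rho\Big)+\theta\bar c+G(u)+\Big(\frac kp\,v^p-v\Big),\\
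G(u)&=\gamma(u)-\theta\,\overline{\gamma(\pi)}+\frac p2\Big(\nu^2u^2+(\sigma u-\theta\,\overline{\sigma\pi})^2+h\theta^2\,\overline{\nu^2\pi^2}\Big)\\
&=G(0)+\big(\mu-p\theta\sigma\,\overline{\sigma\pi}\big)u-\frac{\Sigma}{2\delta}u^2 .
\end{align*}

We first check that \eqref{eq:a}--\eqref{eq:c} are equivalent to
\begin{equation}\label{eq:max}
\max_{u\in\bR,\ v>0}D(u,v)=D(\pi,c)=0 .
\end{equation}
The concave quadratic $G$ is maximal at $\pi$ exactly when \eqref{eq:a} holds. In that case $G(\pi)=G(0)+\Sigma\pi^2/(2\delta)$, so $pG(\pi)-\rho=\eta$. The strictly concave function $kv^p/p-v$ is maximal at $c$ exactly when $c=k^\delta$, which is \eqref{eq:b}. In that case $kc^p=c$ and the maximum is $c/(\delta p)$. With both conditions in force,
\[
\delta p\,D(\pi,c)=\tfrac d{dt}(\delta\log f)+\delta\eta-a\bar c+c ,
\]
and this vanishes exactly when \eqref{eq:c} holds.

If \eqref{eq:max} holds a.e., then $Q(\pi,c)$ is finite because $kc^p=c$. Its drift is zero and every other drift is non-positive, so $(\pi,c)$ is a best response.

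Conversely, let $(\pi,c)$ be a best response. For constants $q\in\bR$ and $q'>0$, the strategy $(\pi+q,q'c)$ is admissible. Its performance is finite, since the integrand in \eqref{eq:Q} is only multiplied by a continuous process. Uniqueness of the semimartingale decomposition gives $D(\pi+q,q'c)\le0=D(\pi,c)$ a.e. One null set serves for all rational $q,q'$, and continuity of $D$ in $(u,v)$ yields \eqref{eq:max}.
\end{proof}

\begin{remark}\label{rem:pde}
At a best response we have $kv^p/p\le v+c/(\delta p)$. The only deviations left out of Definition \ref{def:eq} are therefore those whose performance can reach $-\infty$.

Condition \eqref{eq:max} also says that $U$ and $V$ solve the consistency PDE
\begin{equation}\label{eq:pde}
\partial_tU-\rho U+\sup_{u,v}\big\{\mathcal G^{u,v}U+V(v\Gamma^{-\theta}x,t)\big\}=0,
\end{equation}
where $\mathcal G^{u,v}$ is the generator of the relative wealth $X'Y^{-\theta}$ under the control $(u,v)$. Indeed, the left side equals $fx^p\sup D$.
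\end{remark}

\subsection{The forward Nash equilibrium}

The explicit formulas require, as they do in \cite{DP}, that
\begin{equation}\label{eq:nd}
\Sigma+ha\sigma^2\ne0\ \text{ and }\ 1+ha\neq0\ \text{ for every agent},\qquad\psi\ne1 .
\end{equation}
Define
\begin{equation}\label{eq:phipsi}
\varphi^\sigma=\av{\frac{\delta\mu\sigma}{\Sigma+ha\sigma^2}},\qquad\psi^\sigma=(1+h)\av{\frac{a\sigma^2}{\Sigma+ha\sigma^2}} .
\end{equation}
Given a real number $m$, let
\begin{equation}\label{eq:pi}
\pi^*=\frac{\delta\mu+(1+h)a\sigma m}{\Sigma+ha\sigma^2},
\end{equation}
and let $\eta$ be the constant \eqref{eq:eta} computed from $\pi^*$. With $L^{-1}$ given by \eqref{eq:Linv}, put
\begin{equation}\label{eq:lb}
\lambda=\exp\big(-L^{-1}(\delta\log\epsilon)\big),\qquad\beta=-L^{-1}(\delta\eta).
\end{equation}
The candidate consumption is
\begin{equation}\label{eq:cstar}
c^*_t=\begin{cases}\Big(\frac1\beta+\big(\frac1\lambda-\frac1\beta\big)e^{\kappa\beta t}\Big)^{-1},&\beta\ne0,\\[4pt]\big(\frac1\lambda-\kappa t\big)^{-1},&\beta=0.\end{cases}
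\end{equation}
The candidate time factor, with $\Gamma^*=\exp\overline{\log c^*}$, is
\begin{equation}\label{eq:fstar}
f^*_t=\begin{cases}\big(\epsilon\,(c^*_t)^{1/\delta}\,(\Gamma^*_t)^{p\theta}\big)^{-1/\kappa},&\kappa\ne0,\\[4pt]\exp\big(-(\eta+\lambda/\delta+p\theta\bar\lambda)\,t\big),&\kappa=0.\end{cases}
\end{equation}
Existence depends on the condition
\begin{equation}\label{eq:E}
\kappa\le0,\qquad\text{or}\qquad\beta\ge\lambda\ \text{ for every agent}.
\end{equation}

\begin{theorem}\label{thm:n}
Consider the $n$-player game with utilities \eqref{eq:UV}, and assume \eqref{eq:nd}.
\begin{enumerate}
\item[(i)] Let $\psi^\sigma\ne1$ and take $m=\varphi^\sigma/(1-\psi^\sigma)$. A forward Nash equilibrium exists if and only if \eqref{eq:E} holds. It is then unique and equal to $(\pi^*,c^*,f^*)$, and its utilities solve \eqref{eq:pde}.
\item[(ii)] If $\psi^\sigma=1$ and $\varphi^\sigma\ne0$, there is no forward Nash equilibrium. This part needs only the first condition in \eqref{eq:nd}.
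\item[(iii)] If $\psi^\sigma=1$ and $\varphi^\sigma=0$, then $(\pi^*,c^*,f^*)$ is a forward Nash equilibrium for every $m\in\bR$ for which \eqref{eq:E} holds.
\end{enumerate}
\end{theorem}

The proof is in Appendix \ref{app}.

\begin{remark}\label{rem:nd}
If $b<1$ and $1+hb>0$, then $(1+h)b/(1+hb)<1$. Apply this to $b=a$ and to $b=a\sigma^2/\Sigma$. It follows that \eqref{eq:nd} holds, with $\psi^\sigma<1$, whenever $\theta(\delta-1)<n-1$ for every agent.
\end{remark}

\section{The mean field forward game}\label{sec:mf}

\subsection{The generic agent and the population mean}

The type is now a random vector, with values in the ranges given in Section \ref{sec:model}. It is independent of two independent Brownian motions $W$ and $B$. The filtration $(\cF_t)$ is generated by the type, $W$ and $B$, and $(\cF^B_t)$ is generated by $B$; both are augmented. The words ``for every agent'' mean ``almost surely'', and the local martingale properties refer to $Q-Q_0$. We set
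\[
h=0,\qquad\bar x=\av x=\bE\big[x\,\big|\,\cF^B_\infty\big].
\]
If $x$ is $\cF_t$-measurable, then $\av x=\bE[x\,|\,\cF^B_t]$. A \emph{profile} is an admissible strategy whose population averages exist, in the sense that
\begin{equation}\label{eq:prof}
\bE\int_0^t\big(|\mu\pi_s|+\Sigma\pi_s^2\big)\,ds<\infty\ \text{ for all }t,\qquad\bE|\log c_t|<\infty\ \text{ for a.e. }t .
\end{equation}
Deviations from a profile need only be admissible. The benchmarks are now
\[
Y_t=\exp\bE[\log X_t\,|\,\cF^B_t],\qquad\Gamma_t=\exp\bE[\log c_t\,|\,\cF^B_t].
\]
These are the consistency conditions of \cite[Definition 4.2]{DP}. Definition \ref{def:eq} with these benchmarks therefore describes a \emph{mean field forward equilibrium}.

Suppose that $\log\xi$ and $a$ are integrable. Two facts carry Sections \ref{sec:model} and \ref{sec:n} over to this setting.

First, $\av\cdot$ commutes with time integrals by Fubini's theorem. For progressively measurable $H$ with $\bE\int_0^tH_s^2\,ds<\infty$, we also have
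\[
\av{\int_0^tH_s\,dB_s}=\int_0^t\av{H_s}dB_s,\qquad\av{\int_0^tH_s\,dW_s}=0 .
\]
For simple $H$ this follows from independence of the increments, and the It\^o isometry extends it to all $H$. Hence \eqref{eq:Y} holds with $K=0$. The proof of Proposition \ref{prop:br} used only \eqref{eq:X} and \eqref{eq:Y}, so the proposition remains valid.

Second, let $b$ be an integrable function of the type. Let $m$ be common to all agents, which here means integrable and $\cF^B_\infty$-measurable. By independence, $bm$ is integrable and $\av{bm}=\bE[b]\,m$. The proof of Lemma \ref{lem:L} therefore applies to $L$ acting on $L^1(\bP)$. Its hypotheses hold automatically, since $h=0$ and $\psi=\bE[a]<1$.

\subsection{The mean field equilibrium}

With $h=0$, the constants \eqref{eq:phipsi} are $\varphi^\sigma=\bE[\delta\mu\sigma/\Sigma]$ and $\psi^\sigma=\bE[a\sigma^2/\Sigma]$. We have $\psi^\sigma<1$ because $a\sigma^2/\Sigma<1$. Taking $m=\varphi^\sigma/(1-\psi^\sigma)$ in \eqref{eq:pi} and \eqref{eq:lb} gives
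\begin{equation}\label{eq:mf}
\pi^*=\frac1\Sigma\Big(\delta\mu+a\sigma\frac{\varphi^\sigma}{1-\psi^\sigma}\Big),\qquad
\lambda=\epsilon^{-\delta}\exp\Big(\frac{a\,\bE[\delta\log\epsilon]}{\bE[a]-1}\Big),\qquad
\beta=\frac{a\,\bE[\delta\eta]}{\bE[a]-1}-\delta\eta .
\end{equation}
We ask that the expectations occurring in the solution converge.

\begin{assumption}\label{ass:mf}
The variables $\log\xi$, $a$, $\delta\mu\sigma/\Sigma$, $\delta\log\epsilon$, $\mu\pi^*$, $\Sigma(\pi^*)^2$, $\delta\eta$ and $\lambda$ are integrable.
\end{assumption}

\begin{theorem}\label{thm:mf}
Consider the mean field game with utilities \eqref{eq:UV}, under Assumption \ref{ass:mf}. A mean field forward equilibrium exists if and only if \eqref{eq:E} holds and the pair $(\pi^*,c^*)$ given by \eqref{eq:mf} and \eqref{eq:cstar} has the second moments required for admissibility. The latter is the case, for instance, if $\pi^*$, $\lambda$ and $\beta$ are square integrable.

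The equilibrium is then unique among profiles satisfying \eqref{eq:prof}, and it equals $(\pi^*,c^*,f^*)$. Its utilities solve \eqref{eq:pde}, and its benchmarks are square integrable.
\end{theorem}

The proof is again that of Appendix \ref{app}.

\section{A discussion of the statements}\label{sec:disc}

We compare Theorems \ref{thm:n} and \ref{thm:mf} with Theorems 3.11 and 4.4 in the arXiv version of \cite{DP}.

\subsection*{Two boundary cases}

Both original theorems deny existence when $\kappa>0$ and $\beta\le\lambda$. The inequality has to be strict: an agent with $\beta=\lambda$ consumes at the admissible constant rate $\lambda$. Table 5.1 of \cite{DP} agrees with this.

The finite player theorem also denies existence whenever $\psi^\sigma=1$. This is correct for $\varphi^\sigma\ne0$, but the case $\varphi^\sigma=0$ does occur. Take $n=2$, give both agents $\theta=1$, $\delta=3$ and $\sigma=1$, and let
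\[
(\mu_1,\nu_1)=(1,0),\qquad(\mu_2,\nu_2)=(2,\sqrt3).
\]
Then \eqref{eq:nd} holds with $\psi=4$, while $\psi^\sigma=1$ and $\varphi^\sigma=0$. For both agents, \eqref{eq:a} reads $\pi^1+2\pi^2=3$. If $\kappa\le0$, Theorem \ref{thm:n}(iii) gives an equilibrium for each point of this line. In the mean field game the case $\psi^\sigma=1$ never arises.

\subsection*{Misprints and conventions}

Apart from slips in indices, our formulas differ from the printed ones as follows.
\begin{itemize}
\item The term $(1-\theta)r$ enters $\eta$ with a plus sign. For $\theta=0$ this gives Merton's rate $\beta=\delta\rho+(1-\delta)\big(r+\delta\mu^2/(2\Sigma)\big)$, in line with \cite[Corollary 4.5]{DP}.
\item The factor $1+h=n/(n-1)$ in $\lambda$ and $\beta$ is absent from Theorem 3.11, and the sign of $\kappa$ in $c^*$ is reversed in Theorem 4.4. The appendices of \cite{DP} agree with ours on both points.
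\item The exponent of $\Gamma^*$ in \eqref{eq:fstar} is $p\theta$, where \cite{DP} has $-p\theta$. The benchmark $Y$ is conditioned on $B$, as in Definition 4.2 there.
\item We read the consistency PDEs as \eqref{eq:pde}, the equation from which they are derived. In particular, the consumption terms in $\partial_tU$ are $-\theta\bar c\,x\,\partial_xU-\widetilde V(\Gamma^\theta\partial_xU,t)$, with $\widetilde V$ the Fenchel--Legendre transform of $V$.
\end{itemize}
In \eqref{eq:Q} the integrand uses the wealth at time $s$, as the It\^o computations of \cite{DP} do. Conditions \eqref{eq:nd} and \eqref{eq:prof} and Assumption \ref{ass:mf} spell out what is used there tacitly when these quotients and averages are formed.

\section{Open questions}\label{sec:open}

We have not treated logarithmic agents, who are also set aside in \cite{DP}. Nor have we settled the question in \cite[Remark 3.12]{DP} of letting $\kappa$ depend on the agent. Proposition \ref{prop:br} allows this, but the cancellation in Step 2 below needs $\kappa$ to commute with $L$. Without it, the same step leaves the coupled system
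\[
\tfrac d{dt}\phi=\beta-\lambda\exp\big(-L^{-1}(\kappa L\phi)\big),\qquad\phi_0=0 .
\]
One would like an explicit criterion, in place of \eqref{eq:E}, for its solution to be global. See \cite{BMZ} for sufficient conditions in a related model.

\appendix

\section{Proof of Theorems \ref{thm:n} and \ref{thm:mf}}\label{app}

By Proposition \ref{prop:br}, the equilibria of either game are the profiles and time factors that satisfy \eqref{eq:a}--\eqref{eq:c} for every agent. We solve these equations.

\medskip
\emph{Step 1. Investment.} By \eqref{eq:bar}, equation \eqref{eq:a} says that $\pi_t$ has the form \eqref{eq:pi} with $m=\av{\sigma\pi_t}$. Any $\pi_t$ of that form, with $m$ common to all agents, has $\av{\sigma\pi_t}=\varphi^\sigma+\psi^\sigma m$. So \eqref{eq:a} holds exactly when $\pi_t$ is given by \eqref{eq:pi} with
\[
(1-\psi^\sigma)\,m=\varphi^\sigma .
\]
If $\psi^\sigma\ne1$, this determines $m$ and forces $\pi=\pi^*$ a.e. If $\psi^\sigma=1$ and $\varphi^\sigma\ne0$, there is no solution, which proves Theorem \ref{thm:n}(ii). If $\psi^\sigma=1$ and $\varphi^\sigma=0$, every constant $m$ is a solution. Fix a constant solution $m$. Then $\eta$, $\lambda$ and $\beta$ do not depend on time.

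\medskip
\emph{Step 2. Cancelling the interaction.} Put $\phi_t=\int_0^t(\beta-c_s)\,ds$. Since $L\beta=-\delta\eta$ and $f_0=1$, equation \eqref{eq:c} is equivalent to
\begin{equation}\label{eq:f}
\delta\log f=L\phi .
\end{equation}
This defines a time factor $f$ from $c$. Insert it into \eqref{eq:b} and use $L\log\lambda=-\delta\log\epsilon$. As $\kappa$ is the same for all agents, \eqref{eq:b} becomes
\[
L\big(\log c-\log\lambda+\kappa\phi\big)=0 .
\]
In the mean field game all three terms are integrable for a.e.\ $t$, by \eqref{eq:prof}, admissibility and Assumption \ref{ass:mf}. By Lemma \ref{lem:L}, the equation is equivalent to
\begin{equation}\label{eq:dec}
c=\lambda e^{-\kappa\phi}\quad\text{a.e.}
\end{equation}
Each agent now has an equation of her own, to be solved path by path.

\medskip
\emph{Step 3. A linear equation.} If \eqref{eq:dec} holds, then $y=e^{\kappa\phi}$ is positive, $c=\lambda/y$, and
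\[
\tfrac d{dt}y=\kappa(\beta y-\lambda),\qquad y_0=1 .
\]
Conversely, if the solution $y$ of this linear equation stays positive, then $c=\lambda/y$ satisfies $\frac d{dt}\log y=\kappa(\beta-c)$, and hence \eqref{eq:dec}. The solution is
\[
y_t=1+\kappa(\beta-\lambda)\int_0^te^{\kappa\beta s}\,ds ,
\]
and $\lambda/y$ is the function $c^*$ of \eqref{eq:cstar}. There are three cases.
\begin{itemize}
\item If $\kappa(\beta-\lambda)\ge0$, then $y\ge1$.
\item If $\kappa<0$ and $\beta>\lambda$, then $y$ decreases to $\lambda/\beta>0$.
\item If $\kappa>0$ and $\beta<\lambda$, then $y$ decreases to $-\infty$ when $\beta\ge0$, and to $\lambda/\beta<0$ when $\beta<0$. It vanishes in finite time.
\end{itemize}
Thus \eqref{eq:dec} is solvable on $[0,\infty)$ for every agent exactly when \eqref{eq:E} holds. Its only solution is then $c^*$, and
\begin{equation}\label{eq:bound}
0<c^*\le\max(\lambda,\beta).
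\end{equation}
The time factor \eqref{eq:f} is $f^*$. For $\kappa\ne0$ this is \eqref{eq:b} solved for $f$, and for $\kappa=0$ it is \eqref{eq:c} with $c\equiv\lambda$. The PDE \eqref{eq:pde} holds by Remark \ref{rem:pde}.

\medskip
\emph{Step 4. Admissibility.} In the finite game, $(\pi^*,c^*)$ is deterministic and bounded, hence a profile. This proves Theorem \ref{thm:n}.

In the mean field game, admissibility of $(\pi^*,c^*)$ is necessary by Steps 1--3. By \eqref{eq:bound}, it holds if $\pi^*$, $\lambda$ and $\beta$ are square integrable. An admissible $(\pi^*,c^*)$ also satisfies \eqref{eq:prof}, by Assumption \ref{ass:mf} and the identity $\log c^*=\log\lambda-\kappa\phi$. It is therefore an equilibrium. Finally, $\log Y_t$ is Gaussian by \eqref{eq:Y}, and Jensen's inequality gives $\Gamma^*_t\le\bE[\max(\lambda,\beta)]<\infty$. Both benchmarks are thus square integrable. This proves Theorem \ref{thm:mf}. \qed

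\end{document}
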